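# Geometry-Aware Reward Updates Learn Regularised Monotone Mean-Field Games at the Single-Agent Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone mean-field games model large populations whose members dislike crowding. It has been open whether their equilibria can be learnt from trajectories as cheaply as an optimal policy for one agent. We settle this for entropy-regularised tabular games in which both the transitions and the $O(1)$-Lipschitz reward function are unknown. With $S$ states, $A$ actions, horizon $H$ and temperature $\lambda\le1$, we learn an $\varepsilon$-exploitable Markov policy from $\tilde O(H^3SA/(\lambda\varepsilon)+H^5SA)$ episodes. For small $\varepsilon$, $\Omega(H^3SA/(\lambda\varepsilon))$ episodes are necessary even when the agents do not interact. We assume no coverage, potential function or strict monotonicity. Without regularisation our bound is $\tilde O(H^4SA/\varepsilon^2+H^5SA)$, whose leading term is a factor $H$ above the lower bound. The algorithm builds on the function-space reward update of inverse reinforcement learning, which Diwan, Peters and Arenz identified as a Fisher-preconditioned step along an e-geodesic.

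## 1 Introduction

A mean-field game (MFG) [Lasry and Lions, 2007] is a control problem faced by a continuum of agents whose rewards depend on the population's occupancy measure. General MFGs are computationally hard [Yardim et al., 2024], and monotonicity is the classical condition that makes them tractable. We study how many trajectories are needed to learn an equilibrium of a monotone game with unknown dynamics and rewards. Existing bounds are far worse than those for a single agent [Zhang et al., 2023; Hu and Zhang, 2024]. Our starting point transfers an observation that Diwan et al. [2026] made about inverse reinforcement learning (IRL):

> *Against a fixed population, the natural parameter of the best response is the reward divided by the temperature. By interpolating rewards, a learner can move along the e-geodesic towards it without estimating an occupancy, a transition kernel or a Fisher matrix.*

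Two obstacles separate this observation from an optimal algorithm. First, the interpolation has to be carried out from samples that need not cover the best response. Second, a policy close to equilibrium can still be exploitable, because a small error in the population shifts every agent's reward. Bounding that shift directly loses a factor $(H/\lambda)^2$.

We handle the first obstacle by showing that a sampled interpolation step pays for noise only under the policy that collected the data. We handle the second by repeatedly making the population less responsive to rewards, while adding a small group of fully responsive newcomers.

**Original Contributions.** We determine the minimax sample complexity of regularised monotone MFGs, up to logarithms, for small $\varepsilon$ and constant Lipschitz modulus.

- In Section 3, we turn the function-space reward update into a best-response oracle. Its guarantee holds for every fixed comparator and needs no coverage.
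- In Section 4, we use this oracle to solve a sequence of auxiliary games. We show that
  - (i) each game can be solved about twice as accurately as the previous one at the same cost;
  - (ii) the newcomers keep the equilibrium of every such game nearly unexploitable in the original game.
- In Section 6, we prove the upper bound and a matching lower bound.

## 2 Background

**Notation.** Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$, with $A\ge2$. On $\mathbb R^{\mathcal X}$ we use the dual pair of norms
$$\|g\|=\sum_h\max_{s,a}|g_h(s,a)|,\qquad \|d\|_*=\max_h\sum_{s,a}|d_h(s,a)|.$$
The notation $\tilde O$ hides logarithmic factors.

**Preliminaries.** An episode starts from a distribution $\mu$ and evolves under kernels $P_h$. A policy $u$ may depend on the history. Its trajectory law is $\mathbb P^u$ and its occupancy is $d^u_h(s,a)=\mathbb P^u(s_h=s,a_h=a)$. The occupancies form a compact convex set $\mathcal D$.

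A *reference* is a collection of positive weights with $\sum_aq_h(a|s)\le1$. We write
$$D(u\|q)=\mathbb E_u\sum_h\log\frac{u(a_h\mid\text{history},s_h)}{q_h(a_h|s_h)}\ \ge0.$$
For a Markov policy $\pi$, $D(u\|\pi)$ is the KL divergence between trajectory laws. Pinsker's inequality therefore gives $\|d^u-d^\pi\|_*^2\le2D(u\|\pi)$.

**Fact 2.1 (Soft Optimality).** *Fix $\kappa>0$ and a reference $q$, and let $F_g(u)=\langle g,d^u\rangle-\kappa D(u\|q)$. Set $V^\circ_{H+1}=0$ and*
$$Q^\circ_h=g_h+P_hV^\circ_{h+1},\qquad V^\circ_h=\kappa\log\sum_aq_he^{Q^\circ_h/\kappa},\qquad \pi^\circ_h=q_he^{(Q^\circ_h-V^\circ_h)/\kappa}.$$
*For all policies $u,v$ and every reward $g'$,*
$$F_g(\pi^\circ)-F_g(u)=\kappa D(u\|\pi^\circ),\tag{1}$$
$$F_{g'}(u)-F_{g'}(v)\le2\kappa D(v\|\pi^\circ)+\|g'-g\|^2/\kappa.\tag{2}$$

**Monotone Mean-Field Games.** The population affects rewards through a map $r:\mathcal D\to[0,1]^{\mathcal X}$. As usual in the monotone setting, it does not affect transitions.

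**Assumption 2.2 (Monotone & Lipschitz Rewards).** For a known $L\ge1$ and all $d,d'\in\mathcal D$,
$$\langle r(d)-r(d'),d-d'\rangle\le0,\qquad \|r(d)-r(d')\|\le HL\|d-d'\|_*.$$

The second condition holds whenever each $r_h(s,a)$ is $L$-Lipschitz in $d_h$ for the $\ell_1$ norm. Let $\pi^{\rm u}$ be the uniform policy. The payoff and the *exploitability* are
$$J_g(u)=\langle g,d^u\rangle-\lambda D(u\|\pi^{\rm u}),\qquad \mathrm{Exp}_\lambda(\pi)=\max_uJ_{r(d^\pi)}(u)-J_{r(d^\pi)}(\pi).$$
Up to a constant, $J_g$ is the usual entropy-regularised return. We take $\lambda\in(0,1]$ unless stated otherwise.

**Learning Protocol.** The learner knows none of $\mu$, $P$ and $r$. In each episode it deploys a *profile* $\sigma$, which is a finite mixture of Markov policies with occupancy $d^\sigma$. It then observes one trajectory of a probe agent that follows a policy of the learner's choice. The probe has mass zero and does not move the population, as in Huang et al. [2024].

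At $x=(h,s,a)$ the probe observes a reward $\tilde r\in[0,1]$ with mean $r(d^\sigma)(x)$ and a next state $s'\sim P_h(\cdot|s,a)$. Given the past, the law of this pair depends only on $x$ and $d^\sigma$. The learner never observes $d^\sigma$.

## 3 Sampled Function-Space Reward Updates

In this section the deployed profile is fixed, and so is its reward $g\in[0,1]^{\mathcal X}$. We approximate the policy $\pi^\circ$ of Fact 2.1 for given $\kappa$ and $q$.

### 3.1 Assumptions

**Assumption 3.1 (Bounded Target).** There are known $\ell\ge1$ and $B\ge(\kappa+2H)\ell$ such that $q\ge e^{-\ell}$ and $V_h^\circ\ge-H\ell$ everywhere.

This places no further restriction on the game, since we verify it for every call that the algorithm makes. Set $\eta=1/(8B)$ and $\gamma=\eta\kappa\le1/8$.

### 3.2 Reward Update Analysis

A *round* with batch size $m$ maps a positive Markov policy $\pi$ to $\pi^+$.

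1. Run $m$ probe episodes with $\pi$. If $x$ is visited $N(x)$ times, give it the quota $n(x)=\max\{0,\lfloor(N(x)-3\ell)/2\rfloor\}$.
2. Run $m$ more episodes with $\pi$ and keep the first $n(x)$ pairs $(\tilde r,s')$ seen at each $x$. If a quota is not met, abort.
3. Set $W_{H+1}=0$ and go backwards through $h=H,\dots,1$. Let $G_h(s,a)$ be the average of $\eta\tilde r+W_{h+1}(s')$ over the kept pairs, or $\eta(H-h+1)$ if the quota is zero. Then set
$$W_h(s)=\log\sum_a\pi_h^{1-\gamma}q_h^{\gamma}e^{G_h},\qquad \pi_h^+=\pi_h^{1-\gamma}q_h^\gamma e^{G_h-W_h}.\tag{3}$$

**Lemma 3.2 (Ideal Rounds).** *A round can be coupled with an ideal round that never aborts, and in which the kept pairs are independent draws from their laws given the quotas. The two differ with probability at most $HSAe^{-\ell}$. Moreover,*
$$\mathbb E\sum_x\frac{d^\pi(x)}{1+n(x)}\le\frac{6\ell HSA}{m}.$$

All expectations below refer to ideal rounds. Define
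$$k_h(s)=\gamma\,\mathrm{KL}\big(\pi_h(\cdot|s)\,\|\,\pi_h^\circ(\cdot|s)\big),\qquad M(\pi)=\mathbb E_\pi\min\Big\{1,\sum_hk_h(s_h)\Big\}.$$

**Lemma 3.3 (Sampled Interpolation).** *For every policy $u$ fixed before the round,*
$$\mathbb E\,D(u\|\pi^+)+\tfrac14M(\pi)\le(1-\gamma)D(u\|\pi)+\gamma D(u\|\pi^\circ)+\frac{6\ell HSA}{m}.$$

No ratio $d^u/d^\pi$ appears. Each estimate is unbiased or optimistic, so in expectation its error can only help on the comparator's side.

The oracle $\mathrm{BR}(\kappa,q,\delta)$ starts from $\pi^{\rm u}$ and runs $2t_0$ rounds, where $t_0=\lceil\ell/\gamma\rceil$ and $m=\lceil648\ell BHSA/\delta\rceil$. It returns the input $\hat\pi$ of a round drawn uniformly from the last $t_0$.

For the analysis, define the *shadow* $v$ of $\hat\pi$, with $k_h$ computed from $\hat\pi$. It plays $\hat\pi$ at step $h$ as long as $\sum_{h'\le h}k_{h'}(s_{h'})\le1$, and plays $\pi^\circ$ from the first step at which this fails. Let $p$ be the probability that it switches.

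**Theorem 3.4 (Best-Response Oracle).** *Suppose that Assumption 3.1 holds and $108BHAe^{-\ell}\le\delta\le1$. Then $\mathrm{BR}$ uses $O(\ell^2B^2HSA/(\kappa\delta))$ episodes, and*

- *(i) $\mathbb E\,\kappa D(u\|\hat\pi)\le\kappa D(u\|\pi^\circ)+\delta$ for every fixed policy $u$;*
- *(ii) $\mathbb E[\kappa D(v\|\pi^\circ)+Bp]\le\delta$.*

The coefficient of $\kappa D(u\|\pi^\circ)$ in (i) is exactly one. This lets us compose many calls without amplifying their errors.

#### 3.2.1 Connection to Natural Gradient & Fictitious Play

Let $\pi^\theta$ be the soft-optimal policy for $\langle\theta,d^u\rangle-D(u\|\pi^{\rm u})$, and let $\mathcal I(\theta)$ be the Fisher information of its trajectory law. The target is $\pi^\circ=\pi^{\theta^\circ}$ with $\theta^\circ=g/\kappa+\log(Aq)$. The following is the counterpart, for our family, of the preconditioning lemma of Diwan et al. [2026].

**Proposition 3.5 (Preconditioned Fictitious Play).** *With exact expectations in step 3, a round maps $\pi^\theta$ to a policy with the trajectory law of $\pi^{\theta^+}$, where $\theta^+=(1-\gamma)\theta+\gamma\theta^\circ$. Furthermore,*
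$$\Big(\int_0^1\mathcal I\big(\theta+t(\theta^\circ-\theta)\big)\,dt\Big)(\theta^+-\theta)=\gamma\big(d^{\pi^\circ}-d^{\pi^\theta}\big).$$

The right-hand side is a step of fictitious play. Update (3) thus preconditions that step by the average Fisher information along the e-geodesic to the best response.

## 4 Equilibrium Search over Sampled Reward Updates

The algorithm has stages $j=0,\dots,k-1$. Let $\alpha_j=1/(2^{j+1}-1)$, and let $k\ge1$ be the least integer with $\alpha_{k-1}\le\lambda/(HL)$. For a target $\varepsilon\in(0,1]$ and a large absolute constant $C_0$, set
$$\ell=C_0\log\frac{2HSAL}{\lambda\varepsilon},\qquad B=5kHL\ell,\qquad \varepsilon_0=\frac{\min\{\varepsilon,\,1/(\lambda H^2L^2)\}}{10^4k},\qquad \zeta=\frac{\varepsilon_0}{400k}.$$
For $C_0$ large enough,
$$108BHAe^{-\ell}\le\lambda\zeta/k.\tag{4}$$

### 4.1 Definitions & Remarks

A *stage-$j$ game* divides the population into groups with masses $w_i$ that sum to one. Group $i$ has a temperature $\tau_i\in[\lambda,1]$, a reference $q_i\ge e^{-\ell}$ and the payoff
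$$J^i_g(u)=\langle g,d^u\rangle-\tau_iD(u\|q_i).$$
We require $J^i_g\le J_g$. Exactly $j+1$ groups are *active*, and each of them satisfies
$$w_i/\tau_i=\alpha_j/\lambda.\tag{5}$$
The ratio in (5) measures how far a group moves the population when rewards change. Every other group is *frozen* at a Markov policy. The stage-0 game is the original game, with one active group and $(\tau,q)=(\lambda,\pi^{\rm u})$.

**Fact 4.1 (Equilibrium).** *A stage-$j$ game has a unique occupancy $d^{(j)}$ that results when every active group plays its soft-optimal policy $\pi_i^\star$ for the reward $g^{(j)}=r(d^{(j)})$.*

Let $V(g)=\max_uJ_g(u)$. Let $U_j(g)$ be the mass-weighted payoff of all groups when the active ones respond optimally to $g$. We track the *gap*
$$\Gamma_j=V(g^{(j)})-U_j(g^{(j)})\ge0,\qquad\Gamma_0=0.$$

### 4.2 Population Update Analysis

**Solving a stage.** We use mirror-prox [Nemirovski, 2004]. For each active group, put
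$$\rho_i=2kHLw_i,\qquad \kappa_i=\tau_i+\rho_i,\qquad \delta_i=\lambda\zeta/(k\tau_i).$$
By (5), $\vartheta=\rho_i/\tau_i$ does not depend on $i$. Start from $\pi_i=\pi^{\rm u}$ and repeat the following $2T$ times, where $T=\lceil(1+\vartheta)\ell\rceil$. Frozen groups always play their fixed policies.

1. Deploy the policies $\pi_i$. For each active $i$, compute $\pi_i'=\mathrm{BR}(\kappa_i,\,q_i^{\tau_i/\kappa_i}\pi_i^{\rho_i/\kappa_i},\,\delta_i)$.
2. Deploy the policies $\pi_i'$. Make the same oracle calls again, obtaining $\pi_i''$.
3. Replace $\pi_i$ by $(1-Ae^{-\ell})\pi_i''+e^{-\ell}$.

Draw one of the last $T$ iterations uniformly, and let $(\pi_i^{\rm e},\pi_i^{\rm m})$ be its pair $(\pi_i,\pi_i')$ from step 1. The normalised error of the stage is
$$\mathcal E_j=\frac1{\alpha_j}\sum_{i\text{ active}}w_i\tau_i\big[D(\pi_i^\star\|\pi_i^{\rm e})+D(\pi_i^{\rm m}\|\pi_i^\star)\big].$$

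**Theorem 4.2 (Stage Accuracy).** *A stage uses $O(k^4\ell^5L^2H^3SA/(\lambda\zeta))$ episodes. Conditionally on all earlier stages, $\mathbb E\,\mathcal E_j\le14\zeta$.*

If we stopped after stage 0, (2) would bound the exploitability only by $O(\zeta H^2L^2/\lambda^2)$. The later stages remove the extra factor.

**Stiffening the population.** To form the next game, we halve the ratio (5) of every active group in one of two ways.

- **e-step**, if $\tau_i\le1/2$. Replace $(\tau_i,q_i)$ by $(2\tau_i,\sqrt{q_i\pi_i^{\rm e}})$. This subtracts $\tau_iD(\cdot\|\pi_i^{\rm e})$ from the payoff. The group's new response is the midpoint of the e-geodesic between its old response and $\pi_i^{\rm e}$.
- **m-step**, if $\tau_i>1/2$. Freeze half of the group at $\pi_i^{\rm m}$. Both halves keep $(\tau_i,q_i)$. The new response is the midpoint of a mixture geodesic.

We then multiply all masses by $1-\alpha_{j+1}$ and add an active group of *newcomers*, with mass $\alpha_{j+1}$ and $(\tau,q)=(\lambda,\pi^{\rm u})$. Since $(1-\alpha_{j+1})\alpha_j/2=\alpha_{j+1}$, the result is a stage-$(j+1)$ game.

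Switching to m-steps keeps all temperatures at most one, and hence all payoffs of order $H\ell$. It works because the active half of a group can cancel the error of the frozen half to first order.

**Lemma 4.3 (Reflection).** *Let $\pi$ and $\pi^\star$ be Markov policies with $\pi^\star>0$. There is a history-dependent policy $u$ such that*
$$\big\|\tfrac12d^\pi+\tfrac12d^u-d^{\pi^\star}\big\|_*\le6D(\pi\|\pi^\star),\qquad D(u\|\pi^\star)\le156\,D(\pi\|\pi^\star).$$

**Theorem 4.4 (Stiffening).** *Let $\Delta=g^{(j+1)}-g^{(j)}$. Put $b_j=240\,\mathcal E_j$ if no m-step follows stage $j$, and $b_j=240(1+\|\Delta\|)\mathcal E_j$ otherwise. Then*
$$\Gamma_{j+1}\le\Gamma_j+b_j,\qquad \|\Delta\|^2\le\frac{18kH^2L^2\alpha_{j+1}^2}{\lambda}(\Gamma_j+b_j).$$

The newcomers are what make the first inequality hold. If a profitable deviation appeared, they would take it. The population would then have moved towards rewards that had risen, which monotonicity forbids.

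## 5 Related Work

We now place these tools among earlier results, before combining them in Section 6. The relevant work concerns either equilibria of MFGs or regularised learning by one agent.

**Solving & Learning Mean-Field Games.** For monotone games, Perrin et al. [2020] analyse fictitious play, and Pérolat et al. [2022] and Isobe et al. [2024] analyse mirror descent. Linear and last-iterate convergence of mirror-prox is studied in [MP, 2026]. With sampled feedback, Zhang et al. [2023] learn regularised monotone games at slower polynomial rates under concentrability assumptions. Their setting also allows graphons and function approximation. Hu and Zhang [2024] prove Nash regret $\tilde O(K^{11/12})$ over $K$ episodes, or $\tilde O(K^{3/4})$ under strong monotonicity, up to finite-population terms. These correspond to sample complexities of order $\varepsilon^{-12}$ and $\varepsilon^{-4}$. Huang et al. [2024] compare MFGs with single-agent learning without assuming monotonicity. They require a realisable model class and do not give a computationally efficient method.

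**Regularised Learning & Reward Interpolation.** Tiapkin et al. [2023] obtained $\mathrm{poly}(S,A,H)/(\lambda\varepsilon)$ sample complexity for one agent. Zhao et al. [2025] prove logarithmic regret, and Liu [2026] gives sharp upper and lower bounds when every state-action pair can be sampled. Reward interpolation goes back to Arenz et al. [2016], and Diwan et al. [2026] give its Fisher and mirror-descent interpretations. Mirror descent in the divergence $D$ is also used by Neu et al. [2017] and Moreno et al. [2025]. Our optimistic default follows R-max [Brafman and Tennenholtz, 2002], and our quotas follow the subsampling device of Li et al. [2024].

The closest precedent for stiffening is recursive regularisation [Allen-Zhu, 2018], which Chen and Luo [2024] extended to stochastic saddle-point problems. Their arguments are Euclidean, where staying near an anchor makes its penalty gradient small. This fails for KL anchors on rarely played actions, which are exactly where a profitable deviation can hide. The newcomers and the gap $\Gamma_j$ replace that step.

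## 6 Convergence Analysis

We first bound the gap of the last game, then turn its solution into one Markov policy, and finally count episodes.

**Lemma 6.1 (Bounded Gap).** *If $\sum_j\mathcal E_j\le\varepsilon_0$, then $\Gamma_{k-1}\le480\,\varepsilon_0$.*

After the last stage, let each active group play $\pi_i^{\rm m}$. This gives a profile $\sigma=(w_i,\pi_i)_i$ with at most $k^2$ groups. Write $d_h^{\pi_i}(s)$ for the state marginal and define $\omega_h(i|s)\propto w_id_h^{\pi_i}(s)$.

Run $\lceil k^2\ell L^2H^3S/(\lambda\zeta)\rceil$ probe episodes, each following $\pi_i$ for a fresh $i\sim w$. Let $\hat\omega_h(\cdot|s)$ be the add-one estimate of $\omega_h(\cdot|s)$. The algorithm outputs
$$\pi^{\rm out}_h(a|s)=\sum_i\hat\omega_h(i|s)\,\pi_{i,h}(a|s).$$
Put $D_\omega=\sum_{h,s}d_h^\sigma(s)\,\mathrm{KL}(\omega_h(\cdot|s)\|\hat\omega_h(\cdot|s))$ and $\mathcal E_\omega=\ell H^2L^2D_\omega/\lambda$.

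**Lemma 6.2 (Markov Output).** *We have $\mathbb E\,\mathcal E_\omega\le\zeta$ and*
$$\mathrm{Exp}_\lambda(\pi^{\rm out})\le8\Gamma_{k-1}+12k\,\mathcal E_{k-1}+20\,\mathcal E_\omega.$$

**Theorem 6.3 (Sample Complexity).** *Let Assumption 2.2 hold and let $\lambda,\varepsilon\in(0,1]$. With probability at least $0.95$, the algorithm outputs a Markov policy with $\mathrm{Exp}_\lambda(\pi^{\rm out})\le\varepsilon$. The number of episodes is*
$$\tilde O\Big(\frac{L^2H^3SA}{\lambda\varepsilon}+L^4H^5SA\Big),$$
*and the running time is polynomial in this number.*

**Corollary 6.4 (Unregularised Games).** *With the same probability, $\tilde O(L^2H^4SA/\varepsilon^2+L^4H^5SA)$ episodes suffice for $\mathrm{Exp}_0(\pi^{\rm out})\le\varepsilon$.*

**Theorem 6.5 (Lower Bound).** *Let $S,H\ge4$, $A\ge2$, $\lambda\le1$ and $\varepsilon\le\lambda/480$. Suppose that a learner uses at most $K$ episodes. Suppose also that, in every game with a constant map $r$, it outputs a Markov policy with $\mathrm{Exp}_\lambda\le\varepsilon$ with probability at least $0.9$. Then $K\ge cH^3SA/(\lambda\varepsilon)$ for an absolute constant $c>0$.*

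For $L=O(1)$ and $\varepsilon\le\min\{\lambda/480,\,1/(\lambda H^2)\}$, the minimax sample complexity is therefore $\tilde\Theta(H^3SA/(\lambda\varepsilon))$.

## 7 Discussion & Limitations

In this range, interaction between agents costs only logarithmic factors, although $r$ is an unknown nonparametric function of $HSA$ variables. The algorithm never learns that function. It only samples the natural parameter of the current best response and interpolates towards it.

Several limitations remain. For $\lambda=0$, our leading term exceeds the $\Omega(H^3SA/\varepsilon^2)$ single-agent lower bound of Domingues et al. [2021] by a factor $H$, and we do not close this gap. We do not know whether the factor $L^2$ or the additive term is necessary. The hidden logarithmic factor is $O(\ell^{12})$, and raising the confidence by our argument costs a factor inversely proportional to the failure probability. Finally, we bound the exploitability of the output, not the regret incurred while learning.

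## A Section 2 Details

**Proof of Fact 2.1.** We have $\kappa\log\pi_h^\circ=\kappa\log q_h+g_h+P_hV^\circ_{h+1}-V_h^\circ$. Sum over $h$ and take the expectation under $u$. The values telescope, leaving $F_g(u)=\mathbb E_\mu V_1^\circ-\kappa D(u\|\pi^\circ)$. This proves (1).

With $\Delta=g'-g$, the left-hand side of (2) equals
$$\kappa D(v\|\pi^\circ)-\kappa D(u\|\pi^\circ)+\langle\Delta,d^u-d^{\pi^\circ}\rangle+\langle\Delta,d^{\pi^\circ}-d^v\rangle.$$
Bound each inner product by Pinsker's inequality and $\|\Delta\|\sqrt{2D}\le\kappa D+\|\Delta\|^2/(2\kappa)$. ∎

We also use two standard facts. For probability vectors, $\sum(\sqrt p-\sqrt{p'})^2$ is at most both $\mathrm{KL}(p\|p')$ and $\|p-p'\|_1$. For $N\sim\mathrm{Bin}(m,d)$, we have $\mathbb E[d/(N+1)]\le1/(m+1)$.

## B Section 3 Proofs

**Proof of Lemma 3.2.** Attach to each $x$ an independent i.i.d. sequence of pairs $(\tilde r,s')$. Generate the second batch by letting successive visits to $x$ read successive entries. The ideal round keeps the first $n(x)$ entries whether or not they were read.

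Let $N'$ be the number of visits to $x$ in the second batch, and write $d=d^\pi(x)$. The counts $N$ and $N'$ are independent $\mathrm{Bin}(m,d)$ variables, so
$$\mathbb E\,e^{(N-2N')/3}\le\exp\big(md(e^{1/3}+e^{-2/3}-2)\big)\le1.$$
A missed quota implies $N-2N'>3\ell$, which therefore has probability at most $e^{-\ell}$. A union bound over $x$ gives the first claim.

For the second claim, $N+1\le2(1+n)+3\ell+1\le6\ell(1+n)$. Hence $\mathbb E[d/(1+n)]\le6\ell/m$. ∎

**Proof of Lemma 3.3.** Condition on the quotas. Then $W_{h+1}$ is independent of the pairs kept at step $h$.

*Step 1: ranges.* Hölder's inequality gives $\sum_a\pi^{1-\gamma}q^\gamma\le1$. By backward induction, $G_h,W_h\le\eta(H-h+1)$. Also $V^\circ_h\le H-h+1$, so $V_h^\circ$, $Q_h^\circ$ and $\tilde r+V^\circ_{h+1}(s')$ all lie in $[-H\ell,H]$. This interval has length at most $B$. Consequently
$$X_h:=G_h-\eta Q_h^\circ\le\tfrac18,\qquad Y_h:=W_h-\eta V_h^\circ\le\tfrac18,\qquad\kappa\log(1/\pi^\circ)\le\kappa\ell+2H\ell\le B.$$

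*Step 2: the comparator.* Let $\xi_h=G_h-\eta g_h-P_hW_{h+1}$. From (3) and the formula for $\pi^\circ$,
$$\log\pi_h^+=(1-\gamma)\log\pi_h+\gamma\log\pi_h^\circ+\xi_h+P_hY_{h+1}-Y_h.$$
Summing under $u$ gives
$$D(u\|\pi^+)=(1-\gamma)D(u\|\pi)+\gamma D(u\|\pi^\circ)-\langle\xi,d^u\rangle+\mathbb E_\mu Y_1.\tag{6}$$
If $n(x)\ge1$, then $\mathbb E\,\xi(x)=0$. If $n(x)=0$, then $\xi(x)\ge0$ by Step 1. It remains to bound the expectation of $Y_1$.

*Step 3: progress along the e-geodesic.* Fix $(h,s)$. Let $y=\log(\pi/\pi^\circ)$ and $\beta=2\gamma\le1/4$. By Step 1, $\beta y\le1/4$. Compare
$$f(y)=1-e^{-\beta y}-\beta(1-e^{-y})\quad\text{with}\quad f_0(y)=y-1+e^{-y}.$$
Both vanish at zero. For $0\le y\le1/(4\beta)$, concavity gives
$$f'(y)=\beta e^{-\beta y}(1-e^{-(1-\beta)y})\ge\beta e^{-1/4}(1-\beta)f_0'(y).$$
For $y\le0$, convexity gives $-f'(y)\ge\beta(1-\beta)(-f_0'(y))$. Since $\frac34e^{-1/4}>\frac12$, we obtain $f\ge\gamma f_0$ on the whole range of $y$.

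Average over $a\sim\pi$ and use $\mathbb E_\pi e^{-y}=1$. This gives
$$\sum_a\pi\,(\pi^\circ/\pi)^{2\gamma}\le1-k_h(s)\le e^{-k_h(s)}.$$
Now $e^{Y_h(s)}=\sum_a\pi\,(\pi^\circ/\pi)^\gamma e^{X_h}$. By Cauchy–Schwarz,
$$e^{2Y_h(s)}\le e^{-k_h(s)}\sum_a\pi_h(a|s)e^{2X_h(s,a)}.\tag{7}$$

*Step 4: noise.* Fix $x=(h,s,a)$ with $n=n(x)\ge1$, and condition on $Y_{h+1}$. Then
$$X_h(s,a)=\frac1n\sum_{l=1}^n\big(z_l+Y_{h+1}(s'_l)\big),\qquad z_l=\eta\big(\tilde r_l+V^\circ_{h+1}(s_l')-Q_h^\circ(s,a)\big).$$
Each $z_l$ is centred and lies in an interval of length $1/8$. Apply Jensen's inequality to the average of the $Y$ terms, then symmetry in $l$, then Hoeffding's lemma:
$$\mathbb E\,e^{2X_h(s,a)}\le\mathbb E\big[e^{2Y_{h+1}(s_1')+2z_1/n}\big]\big(\mathbb E\,e^{2z_1/n}\big)^{n-1}\le\big(P_he^{2Y_{h+1}}\big)(s,a)\;e^{\frac1{4n}+\frac1{128n}}.$$
The last factor is at most $1+0.3/n$, and $e^{2Y}\le e^{1/4}$. Therefore
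$$\mathbb E\,e^{2X_h(s,a)}\le\big(P_he^{2Y_{h+1}}\big)(s,a)+\frac2{1+n(x)}.\tag{8}$$
This also holds when $n(x)=0$, since $e^{2X}\le e^{1/4}<2$.

*Step 5: unrolling.* Combine (7) and (8), starting from $Y_{H+1}=0$:
$$\mathbb E\,\mathbb E_\mu e^{2Y_1}\le\mathbb E_\pi e^{-\sum_hk_h(s_h)}+2\sum_x\frac{d^\pi(x)}{1+n(x)}.$$
Since $2Y\le e^{2Y}-1$ and $1-e^{-t}\ge\frac12\min\{1,t\}$ for $t\ge0$,
$$\mathbb E\,\mathbb E_\mu Y_1\le-\tfrac14M(\pi)+\sum_x\frac{d^\pi(x)}{1+n(x)}.$$
Insert this in (6) and average over the quotas using Lemma 3.2. ∎

**Proof of Theorem 3.4.** The number of episodes is $4t_0m=O(\ell^2B^2HSA/(\kappa\delta))$. Let $\nu=\delta/(108B)$, which is at least both $6\ell HSA/m$ and $e^{-\ell}H\log A$. Write $\pi_{(t)}$ for the input of round $t$.

We have $D(u\|\pi^{\rm u})\le H\log A$. For $t>t_0$, iterating Lemma 3.3 gives
$$\mathbb E\,D(u\|\pi_{(t)})\le D(u\|\pi^\circ)+e^{-\ell}H\log A+\nu/\gamma\le D(u\|\pi^\circ)+2\nu/\gamma.$$
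Since $\kappa/\gamma=8B$, this proves (i).

Now take $u=\pi^\circ$ in Lemma 3.3 and sum over the last $t_0$ rounds:
$$\tfrac14\sum_{t>t_0}\mathbb E\,M(\pi_{(t)})\le2\nu/\gamma+t_0\nu\le3t_0\nu.$$
Thus $\mathbb E\,M(\hat\pi)\le12\nu$. By construction of the shadow, both $\gamma D(v\|\pi^\circ)$ and $p$ are at most $M(\hat\pi)$. The left-hand side of (ii) is therefore at most $9B\cdot12\nu=\delta$. ∎

**Proof of Proposition 3.5.** Let $\Psi(\theta)$ be the optimal value, which is smooth in $\theta$. By (1),
$$D(u\|\pi^\theta)=D(u\|\pi^{\rm u})-\langle\theta,d^u\rangle+\Psi(\theta).$$
With $\xi=0$, (6) then shows that $D(\cdot\|\pi^+)$ and $D(\cdot\|\pi^{\theta^+})$ differ by a constant. Both have minimum zero, so the two trajectory laws agree.

The same identity gives $D(\pi^\theta\|\pi^{\theta'})=\Psi(\theta')-\Psi(\theta)-\langle\theta'-\theta,d^{\pi^\theta}\rangle$. Differentiating at $\theta'=\theta$ yields $\nabla\Psi(\theta)=d^{\pi^\theta}$ and $\nabla^2\Psi=\mathcal I$. Integrate the Hessian from $\theta$ to $\theta^\circ$. ∎

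## C Section 4 Proofs

**Proof of Fact 4.1.** The aggregate response to $r(d)$ is a continuous map from $\mathcal D$ to itself, so Brouwer's theorem gives existence. For two equilibria $(d,\pi_i^\star)$ and $(\bar d,\bar\pi_i)$, (1) gives
$$\langle r(d)-r(\bar d),d-\bar d\rangle=\sum_{i\text{ active}}w_i\tau_i\big[D(\pi_i^\star\|\bar\pi_i)+D(\bar\pi_i\|\pi_i^\star)\big].$$
Monotonicity forces every term to vanish, so $d=\bar d$. ∎

**Proof of Theorem 4.2.**

*Step 1: the calls are valid.* Fix an iteration and an active group, and drop the index $i$ from its parameters and policies. The oracle's objective is $F_g(u)=J^i_g(u)-\rho D(u\|\pi)$.

The weights $q^{\tau/\kappa}\pi^{\rho/\kappa}$ are at least $e^{-\ell}$, and they form a reference by Hölder's inequality. Following $\pi$ from any state earns at least $-\tau H\ell$, so $V^\circ\ge-H\ell$. Also $\kappa\le1+2kHL$, so $B\ge(\kappa+2H)\ell$. Together with (4), this shows that Theorem 3.4 applies.

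*Step 2: one group.* Let $g$ and $g'$ be the rewards under the two deployed profiles, and let $g^\star=g^{(j)}$. Let $\pi^\circ$ and $\pi^\bullet$ be the soft-optimal policies for $F_g$ and $F_{g'}$. Let $v$ be the shadow of $\pi'$, with switching probability $p$. By (1) and (2),
$$\begin{aligned}\kappa D(\pi^\star\|\pi^\bullet)&=\big[F_{g'}(\pi^\bullet)-F_{g'}(v)\big]+\big[F_{g'}(v)-F_{g'}(\pi^\star)\big]\\&\le2\kappa D(v\|\pi^\circ)+\frac{\|g'-g\|^2}\kappa+\langle g'-g^\star,d^v-d^{\pi^\star}\rangle\\&\quad-\tau D(v\|\pi^\star)-\rho D(v\|\pi)+\rho D(\pi^\star\|\pi).\end{aligned}$$

The policies $v$ and $\pi'$ agree until the switch. Hence $\|d^v-d^{\pi'}\|_*\le2p$, and
$$\begin{aligned}\langle g'-g^\star,d^v-d^{\pi'}\rangle&\le2Hp,\\ \|d^{\pi'}-d^\pi\|_*^2&\le8p+4D(v\|\pi),\\ \tau D(\pi'\|\pi^\star)-\tau D(v\|\pi^\star)&=J^i_{g^\star}(v)-J^i_{g^\star}(\pi')\le2H\ell p.\end{aligned}$$
The last line uses that all expected continuation payoffs under $J^i$ lie in $[-H\ell,H]$. Since $2H+2\rho+2H\ell\le2B$, we obtain
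$$\begin{aligned}\kappa D(\pi^\star\|\pi^\bullet)+\tau D(\pi'\|\pi^\star)&\le\rho D(\pi^\star\|\pi)+\langle g'-g^\star,d^{\pi'}-d^{\pi^\star}\rangle\\&\quad+\frac{\|g'-g\|^2}\kappa-\frac\rho4\|d^{\pi'}-d^\pi\|_*^2+2\big[\kappa D(v\|\pi^\circ)+Bp\big].\end{aligned}\tag{9}$$

The final term has expectation at most $2\delta$, by Theorem 3.4(ii). Conditionally on the first calls, Theorem 3.4(i) lets us replace $\pi^\bullet$ by $\pi''$ at an expected cost of $\delta$. The mixing in step 3 of the iteration costs at most $2\kappa HAe^{-\ell}\le\delta$.

*Step 3: all groups.* Multiply (9) by $w_i$ and sum over the active groups. The inner products add up to a nonpositive number, by monotonicity. Moreover,
$$\sum_i\frac{w_i}{\kappa_i}\le\frac1{2HL},\qquad\|g'-g\|^2\le H^2L^2k\sum_iw_i^2\|d^{\pi_i'}-d^{\pi_i}\|_*^2=\frac{HL}2\sum_iw_i\rho_i\|d^{\pi'_i}-d^{\pi_i}\|_*^2.$$
The quadratic terms therefore also have a nonpositive sum. By (5), $\sum_iw_i\delta_i\le\alpha_j\zeta$.

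At iteration $t$, let $\Phi_t=\sum_iw_i\tau_iD(\pi_i^\star\|\pi_i)$ and $\Phi_t'=\sum_iw_i\tau_iD(\pi_i'\|\pi_i^\star)$. We have shown that
$$(1+\vartheta)\,\mathbb E\Phi_{t+1}+\mathbb E\Phi'_t\le\vartheta\,\mathbb E\Phi_t+4\alpha_j\zeta.\tag{10}$$
We have $\Phi_1\le H\log A$. Also $\alpha_j\ge\lambda/(3HL)$, by minimality of $k$ and $\alpha_{j+1}\ge\alpha_j/3$. So (4) and (10) give $\mathbb E\Phi_t\le5\alpha_j\zeta$ for $t>T$.

Summing (10) over the last $T$ iterations bounds the average of $\mathbb E\Phi_t'$ by $(5\vartheta/T+4)\alpha_j\zeta\le9\alpha_j\zeta$. Hence $\mathbb E\,\mathcal E_j\le14\zeta$.

*Step 4: episodes.* There are at most $4kT$ calls, and each has $\kappa_i\delta_i=(1+\vartheta)\lambda\zeta/k$. The total is $O(k^2\ell^3B^2HSA/(\lambda\zeta))$, which is the stated bound. ∎

**Proof of Lemma 4.3.** Write $D=D(\pi\|\pi^\star)$ and $\Lambda_h=\prod_{h'\le h}\pi_{h'}(a_{h'}|s_{h'})/\pi^\star_{h'}(a_{h'}|s_{h'})$. Define $\tilde\Lambda_0=1$ and
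$$\tilde\Lambda_h=\min\Big\{2,\ \tilde\Lambda_{h-1}\frac{\pi_h(a_h|s_h)}{\pi_h^\star(a_h|s_h)}+c_h\Big\}.$$
Here $c_h\in[0,2]$ depends on the history up to $s_h$. We choose it so that the average of $\tilde\Lambda_h$ over $a_h\sim\pi^\star$ equals $\tilde\Lambda_{h-1}$. This is possible by continuity, since the average is at most $\tilde\Lambda_{h-1}$ at $c_h=0$ and equals $2$ at $c_h=2$.

Let $u$ play $a_h$ with probability $\pi_h^\star(a_h|s_h)(2-\tilde\Lambda_h)/(2-\tilde\Lambda_{h-1})$. It never reaches a history at which the denominator vanishes. Since $\tilde\Lambda$ stays at $2$ once it gets there, $\mathbb P^u=(2-\tilde\Lambda_H)\mathbb P^{\pi^\star}$.

Let $E=\{\max_h\Lambda_h>2\}$, $p=\mathbb P^\pi(E)$ and $p^\star=\mathbb P^{\pi^\star}(E)$. Decomposing by the first passage time gives $p^\star\le p/2$. By data processing,
$$D\ge p\log(p/p^\star)-p+p^\star\ge p(\log2-\tfrac12)\ge p/6.$$
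Outside $E$, induction gives $\tilde\Lambda_H\ge\Lambda_H$. Both have mean one under $\pi^\star$, so
$$\big\|\tfrac12\mathbb P^\pi+\tfrac12\mathbb P^u-\mathbb P^{\pi^\star}\big\|_1=\tfrac12\mathbb E_{\pi^\star}|\Lambda_H-\tilde\Lambda_H|=\mathbb E_{\pi^\star}(\Lambda_H-\tilde\Lambda_H)_+\le p\le6D.$$
This gives the first claim.

For the second, bound KL by $\chi^2$ and use $(1+\sqrt2)^2\le6$:
$$\begin{aligned}D(u\|\pi^\star)&\le\mathbb E_{\pi^\star}(\tilde\Lambda_H-1)^2\le6\,\mathbb E_{\pi^\star}\big(\tilde\Lambda_H^{1/2}-1\big)^2\\&\le12\,\mathbb E_{\pi^\star}\Big[\big(\tilde\Lambda_H^{1/2}-\Lambda_H^{1/2}\big)^2+\big(\Lambda_H^{1/2}-1\big)^2\Big]\le12(2p+D)\le156D.\end{aligned}$$
∎

**Proof of Theorem 4.4.** Write $g=g^{(j)}$, $g'=g^{(j+1)}$, $d=d^{(j)}$ and $\alpha=\alpha_{j+1}$. Then $\alpha\le1/3$ and $\alpha_j\le3\alpha$.

Consider the old population after the e-steps and m-steps, before its masses are rescaled. Let $\tilde U$ and $y$ be its total payoff and its occupancy when it responds optimally to $g'$. Let $\pi^{\rm new}$ be the newcomers' response to $g'$, and put $\tilde\Gamma=V(g')-\tilde U\ge0$. Then
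$$d^{(j+1)}=(1-\alpha)y+\alpha d^{\pi^{\rm new}},\qquad\Gamma_{j+1}=(1-\alpha)\tilde\Gamma.$$

*Step 1: a lower bound on $\tilde U$.* We exhibit a feasible response for each group.

- A group that took an e-step plays $\pi_i^\star$. Per unit mass it earns $J^i_{g'}(\pi_i^\star)-\tau_iD(\pi_i^\star\|\pi_i^{\rm e})$, where $J^i$ is its old payoff.
- In a group that took an m-step, the active half plays the reflection of $\pi_i^{\rm m}$ about $\pi_i^\star$ from Lemma 4.3. By (1), the average payoff of the two halves is at least
$$J^i_{g'}(\pi_i^\star)-\big(\tfrac{157}2\tau_i+6\|\Delta\|\big)D(\pi_i^{\rm m}\|\pi_i^\star).$$
Here $6\le12\tau_i$, because $\tau_i>1/2$.

Groups that were already frozen lose nothing. The total loss is at most $80\alpha_j\mathcal E_j$, multiplied by $1+\|\Delta\|$ if there was an m-step. Hence
$$\tilde U\ge U_j(g)+\langle\Delta,d\rangle-\alpha b_j.\tag{11}$$

*Step 2: an upper bound on $\tilde U$.* Each formerly active group $i$ now consists of one or two pieces. A piece has a mass $\tilde w$ and plays a policy $\tilde\pi$ in the optimal response to $g'$. Summing over all pieces, let $\Omega=\sum\tilde w\,\tau_iD(\tilde\pi\|\pi_i^\star)$, with the old temperatures. Stiffening never increases a payoff function, so (1) gives
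$$\tilde U\le U_j(g)-\Omega+\langle\Delta,y\rangle.\tag{12}$$

*Step 3: monotonicity.* By (11) and (12),
$$\langle\Delta,y-d\rangle\ge\Omega-\alpha b_j.$$
For the newcomers, $\langle\Delta,d^{\pi^{\rm new}}\rangle=V(g')-J_g(\pi^{\rm new})\ge V(g')-V(g)$. Together with (11), this gives
$$\langle\Delta,d^{\pi^{\rm new}}-d\rangle\ge\tilde\Gamma-\Gamma_j-\alpha b_j.$$
Combine these two inequalities with weights $1-\alpha$ and $\alpha$. The left-hand side becomes $\langle\Delta,d^{(j+1)}-d\rangle\le0$, so
$$(1-\alpha)\Omega+\alpha\tilde\Gamma\le\alpha(\Gamma_j+b_j).\tag{13}$$
This proves the first claim.

*Step 4: movement.* Pinsker's inequality, Cauchy–Schwarz and (5) give
$$\|y-d\|_*^2\le2\Omega\sum_{i\text{ active}}\frac{w_i}{\tau_i}\le\frac{6k\alpha\Omega}\lambda.$$
Every group's payoff is at most $J_{g'}$. So (1), Pinsker's inequality and convexity give $\|d^{\pi^{\rm new}}-y\|_*^2\le2\tilde\Gamma/\lambda$.

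Since $d^{(j+1)}-d=(y-d)+\alpha(d^{\pi^{\rm new}}-y)$,
$$\|d^{(j+1)}-d\|_*^2\le\frac\alpha\lambda\big(12k\Omega+4\alpha\tilde\Gamma\big)\le\frac{18k\alpha^2}\lambda(\Gamma_j+b_j).$$
The last step uses (13) and $1-\alpha\ge2/3$. The Lipschitz condition now gives the second claim. ∎

## D Section 6 Proofs

**Proof of Lemma 6.1.** We show by induction that $\Gamma_j\le480\sum_{j'<j}\mathcal E_{j'}$. By Theorem 4.4, it suffices to prove $\|\Delta\|\le1$ whenever an m-step follows stage $j$.

In that case some active group has $\tau_i>1/2$. By (5), $\alpha_j\le2\lambda$, and so $\alpha_{j+1}\le\lambda$. If $\|\Delta\|>1$, Theorem 4.4 and the induction hypothesis give
$$\|\Delta\|^2\le18kH^2L^2\lambda\cdot480\,\varepsilon_0\|\Delta\|\le\|\Delta\|,$$
a contradiction. ∎

**Proof of Lemma 6.2.**

*Step 1: estimation.* Suppose that $(h,s)$ is visited $N$ times. Given $N$, the group indices seen there are i.i.d. with law $\omega_h(\cdot|s)$. By Jensen's inequality and the binomial fact in Appendix A,
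$$\mathbb E\big[\mathrm{KL}(\omega\|\hat\omega)\mid N\big]\le\log\mathbb E\Big[\sum_i\frac{\omega_i^2}{\hat\omega_i}\,\Big|\,N\Big]\le\log\frac{N+k^2}{N+1}\le\frac{k^2}{N+1}.$$
Applying the binomial fact again, $\mathbb E D_\omega$ is at most $HSk^2$ divided by the number of episodes. Thus $\mathbb E\,\mathcal E_\omega\le\zeta$.

*Step 2: payoff under the last equilibrium reward.* Write $g,\Gamma,\mathcal E,\alpha$ for the quantities of stage $k-1$. Let $\pi^\circ$ be the soft-optimal policy for $J_g$. Since $J^i\le J$, (1) gives
$$\lambda\sum_iw_iD(\pi_i\|\pi^\circ)\le\Gamma+\mathcal E.$$

Consider the process that draws an index $i_h\sim\omega_h(\cdot|s_h)$ at every step, and then an action from $\pi_{i_h}$. By induction on $h$, the pair $(s_h,i_h)$ has law $w_id_h^{\pi_i}(s)$, so the process has occupancy $d^\sigma$. With $\hat\omega$ in place of $\omega$, it plays $\pi^{\rm out}$. The KL divergence from the first process to the second is $D_\omega$.

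Define the total cost
$$C=\lambda\sum_h\mathrm{KL}\big(\pi_{i_h,h}(\cdot|s_h)\,\|\,\pi_h^\circ(\cdot|s_h)\big).$$
Then $\mathbb E_\omega C\le\Gamma+\mathcal E$. By convexity of KL, $\lambda D(\pi^{\rm out}\|\pi^\circ)\le\mathbb E_{\hat\omega}C$.

Telescoping as in Fact 2.1, the expected remaining cost from any $(h,s,i)$ is at most $H+\lambda H\log A\le B_0:=2H\ell$. Splitting $C$ at the first step at which its running total exceeds $B_0$ gives $\mathbb E_{\hat\omega}C\le2\,\mathbb E_{\hat\omega}\min\{C,B_0\}$. Now change measure using $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$:
$$\lambda D(\pi^{\rm out}\|\pi^\circ)\le4(\Gamma+\mathcal E)+8H\ell D_\omega.\tag{14}$$

*Step 3: the reward shift.* As in Step 4 of the proof of Theorem 4.4, $\|d^\sigma-d^{(k-1)}\|_*^2\le2k\alpha^2\mathcal E/\lambda$. Also $\|d^{\pi^{\rm out}}-d^\sigma\|_*^2\le2D_\omega$. Since $\alpha\le\lambda/(HL)$,
$$\|r(d^{\pi^{\rm out}})-g\|^2/\lambda\le4k\mathcal E+4H^2L^2D_\omega/\lambda.\tag{15}$$
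Insert (14) and (15) in (2), with $\kappa=\lambda$ and $v=\pi^{\rm out}$. ∎

**Proof of Theorem 6.3.** By Theorem 4.2, the number of episodes, including those used for $\hat\omega$, is at most
$$K=O\Big(\frac{k^5\ell^5L^2H^3SA}{\lambda\zeta}\Big)=O\Big(k^7\ell^5L^2H^3SA\max\Big\{\frac1{\lambda\varepsilon},\,H^2L^2\Big\}\Big),$$
and $k=O(\ell)$. Each round takes one backward pass through its data, so the running time is polynomial in $K$.

There are at most $K$ rounds. By Lemma 3.2, the real and ideal algorithms agree except with probability $KHSAe^{-\ell}$. This is at most $0.01$ for $C_0$ large enough.

For the ideal algorithm, $\mathbb E[\sum_j\mathcal E_j+\mathcal E_\omega]\le15k\zeta$. By Markov's inequality, this sum exceeds $\varepsilon_0$ with probability at most $15/400<0.04$. Otherwise, Lemmas 6.1 and 6.2 give
$$\mathrm{Exp}_\lambda(\pi^{\rm out})\le(3840+12k+20)\,\varepsilon_0\le\varepsilon.$$
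∎

**Proof of Corollary 6.4.** Since $0\le D(u\|\pi^{\rm u})\le H\log A$, we have $\mathrm{Exp}_0\le\mathrm{Exp}_\lambda+\lambda H\log A$. Apply Theorem 6.3 with accuracy $\varepsilon/2$ and $\lambda=\varepsilon/(2H\log A)$. ∎

**Proof of Theorem 6.5.** We apply Assouad's method to a variant of the waiting-state construction of Domingues et al. [2021].

*Step 1: instances.* There is a waiting state, an absorbing good state, an absorbing bad state, and $S'=S-3$ choice states. The reward is one in the good state and zero elsewhere. Let $H'=\lfloor H/2\rfloor$.

Whatever it does, the agent waits until a uniformly random step $h\in[H']$, at which it is in a uniformly random choice state $s$. Step-dependent kernels implement this. Call $(h,s)$ the *context*.

At a context, action $a$ leads to the good state with probability $\frac12+b\,\theta_{h,s,a}$, and otherwise to the bad state. Here
$$b=\sqrt{480\lambda\varepsilon}/H\le\lambda/H\le1/4.$$
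Actions are paired, and the two signs in a pair are either $(+1,-1)$ or $(-1,+1)$. An unpaired action has $\theta=0$. An instance is thus given by $n_0=H'S'\lfloor A/2\rfloor\ge HSA/36$ bits.

*Step 2: decoding.* At a context, the optimal policy is $e^{\beta\theta_{h,s,a}}/Z$, where
$$\beta=b(H-h)/\lambda\in[bH/(2\lambda),\,1],\qquad Z\le2A.$$
Decode each bit according to which action of its pair the output policy prefers. If the bit is wrong, that pair contributes at least
$$\frac{(e^{\beta/2}-e^{-\beta/2})^2}{2Z}\ge\frac{b^2H^2}{16\lambda^2A}$$
to the squared Hellinger distance between the two action distributions.

Let $f$ be the fraction of wrong bits. By (1) and $\lfloor A/2\rfloor\ge A/3$,
$$\mathrm{Exp}_\lambda\ge f\,\frac{b^2H^2}{48\lambda}=10f\varepsilon.$$
The learner's guarantee therefore gives $\mathbb Ef\le1/5$ on every instance.

*Step 3: information.* By the chain rule, flipping one bit changes the law of the observations by a KL divergence of at most $16b^2$ times the expected number of plays of that pair. Each episode plays at most one pair.

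Average over bits and instances. By Pinsker's and Jensen's inequalities, the mean total variation distance between neighbouring instances is at most $\sqrt{8b^2K/n_0}$. Assouad's lemma then yields
$$\tfrac15\ge\tfrac12\Big(1-\sqrt{8b^2K/n_0}\Big).$$
Hence $K\ge n_0/(23b^2)\ge cH^3SA/(\lambda\varepsilon)$. ∎
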